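# The Capacity for Noncausal Linear Relaying over Gaussian Relay Channels with at Most One Frequency-Selective Link

Claude

*Autonomous unpublished manuscript*

## Abstract

The full-duplex Gaussian relay channel with finite-length inter-symbol interference (ISI) and a possibly noncausal linear relay is studied. If at most one of the three links is frequency-selective, no time-varying linear relay outperforms linear time-invariant (LTI) filtering, and the linear relaying capacity is given by a convex minimization over two real numbers. The same holds when the link gains satisfy an ordering condition. For each pair of links, an example shows that LTI filtering can be suboptimal when both are selective. For flat channels, the eight subbands of Sung and Kim reduce to one active subband, outside which both transmitters are silent, and an explicit inequality decides when this subband is the whole band.

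***Index Terms*** - Linear Gaussian relay channel, inter-symbol interference, amplify-and-forward, singular value inequalities

## 1. Introduction

Linear relaying is a simple strategy for the Gaussian relay channel, but its best rate is the limit of non-convex matrix problems of growing size. El Gamal, Mohseni and Zahedi [1] evaluated this limit for the frequency-division model. For the in-band model, instantaneous amplify-and-forward (IAF) was analyzed in [2], and Kim, Sung and Lee [3] gave a numerical design of LTI source and relay filters for ISI channels. Sung and Kim [4] then expressed the noncausal LTI capacity of the flat channel through fifty subbands with complex gains, which they reduced to eight with real gains. Their theorem covers neither ISI nor time-varying relays. Xu, Duan and Zhang [5] later optimized a time-invariant full-duplex relay filter by Lagrange duality. For unrestricted relay matrices, diagonalization is known to be optimal when there is no direct link [6].

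In this paper, we strengthen the theorem of [4] in two directions. First, we obtain the capacity over *all* linear relays, possibly noncausal, when one link has arbitrary finite-length ISI and the other two are flat, or when the gains are suitably ordered (Theorem 2). Time invariance costs nothing in these cases, but it can for any two selective links (Proposition 1). Second, we determine the exact number of subbands needed in the flat channel: one active subband and at most one silent subband (Corollary 1).

**Notations:** Boldface denotes vectors and matrices. $\mathbf M^*$ is the conjugate transpose, $\|\mathbf M\|$ the Frobenius norm, and $\sigma_1(\mathbf M)\ge\sigma_2(\mathbf M)\ge\cdots$ the singular values. We write $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)d\omega$, $x^+=\max(x,0)$, $\mathcal C(x)=\frac12\log(1+x)$ and $\iota=\sqrt{-1}$. Logarithms are natural. Functions or sequences are *similarly ordered* if every two of them, $f$ and $g$, satisfy $(f(x)-f(y))(g(x)-g(y))\ge0$ for all $x,y$.

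## 2. System Model and Background

The source sends $x_s$ and the relay sends $x_r$. The relay and the destination observe

$$y_r[i]=\sum_{j=0}^La[j]x_s[i-j]+w_r[i],$$

$$y_d[i]=\sum_{j=0}^L\big(d[j]x_s[i-j]+b[j]x_r[i-j]\big)+w_d[i].$$

All quantities are real, and the noise samples are independent $\mathcal N(0,1)$ variables. The average powers of the source and the relay are limited to $P>0$ and $P_r>0$. The links have frequency responses $A(\omega),B(\omega),D(\omega)$. A link is *flat* if its response has constant magnitude, and *selective* otherwise. The model of [4], with the noise normalized, is $A=a$, $B=b$, $D=1$, $P_r=\gamma P$.

We will need the following classical inequalities.

**Theorem 1** [7]. *Let all matrices be $m\times m$.*

*(a) $\|\mathbf V-\mathbf M\|^2\ge\sum_k(\sigma_k(\mathbf V)-\sigma_k(\mathbf M))^2$.*

*(b) If $\mathbf M,\mathbf N$ are positive semidefinite, then $\operatorname{tr}(\mathbf{MN})\ge\sum_k\sigma_k(\mathbf M)\sigma_{m+1-k}(\mathbf N)$.*

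*(c) If $f$ is continuous and nondecreasing on $[0,\infty)$ and $f(e^y)$ is convex in $y$, then*

$$\sum_kf(\sigma_k(\mathbf M_1\mathbf M_2\mathbf M_3))\le\sum_kf\big(\sigma_k(\mathbf M_1)\sigma_k(\mathbf M_2)\sigma_k(\mathbf M_3)\big).$$

## 3. Linear Relaying

### 3.1. General linear and LTI relaying

Over $n$ symbols, the links act as lower triangular Toeplitz matrices $\mathbf A,\mathbf B,\mathbf D$. A linear relay sends $\mathbf x_r=\mathbf H\mathbf y_r$, where $\mathbf H$ is any real $n\times n$ matrix. Gaussian inputs are then optimal. The input covariance $\mathbf{XX}^*$ gives the rate $\mathcal I(\mathbf X,\mathbf H)/2n$, where

$$\mathcal I(\mathbf X,\mathbf H)=\log\det(\mathbf I+\mathbf X^*\mathbf G^*\mathbf Z^{-1}\mathbf{GX}),$$

$$\mathbf G=\mathbf D+\mathbf{BHA},\qquad \mathbf Z=\mathbf I+\mathbf{BHH}^*\mathbf B^*.$$

The power constraints are

$$\|\mathbf X\|^2\le nP,\qquad \|\mathbf{HAX}\|^2+\|\mathbf H\|^2\le nP_r. \tag{1}$$

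The linear relaying capacity is $C_{lin}=\limsup_n\sup\mathcal I(\mathbf X,\mathbf H)/2n$, with the supremum taken under (1).

For a stable real filter $H(\omega)$, possibly noncausal, and an input spectrum $S(\omega)$ with absolutely summable autocovariance, the rate and the two powers converge to [3, Sec. III]

$$\Big\langle\mathcal C\Big(S\frac{|D+ABH|^2}{1+|BH|^2}\Big)\Big\rangle,\qquad\langle S\rangle,\qquad\langle(1+|A|^2S)|H|^2\rangle. \tag{2}$$

Let $C_{LTI}$ be the supremum of this rate under the two power limits. Then $C_{LTI}\le C_{lin}$. The definition in [4] lets the Toeplitz matrices depend on $n$, and so lies between these two quantities.

### 3.2. The optimal mode of a frequency bin

We first consider one bin with gains $a,b,d\ge0$ and unit prices for both powers. For source power $p\ge0$ and relay gain $\lambda\ge0$, define

$$\ell(p,\lambda)=\log\Big(1+p\frac{(d+ab\lambda)^2}{1+b^2\lambda^2}\Big)-p-(1+a^2p)\lambda^2,\qquad F(a,b,d)=\max_{p,\lambda\ge0}\ell(p,\lambda).$$

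We have $\ell(0,0)=0$, and the Cauchy–Schwarz inequality gives $\ell\le\log(1+p(a^2+d^2))-p-\lambda^2$. Hence maximizers exist and are bounded locally uniformly in $(a,b,d)$. In particular, $F$ is continuous and nonnegative.

Put

$$u(\lambda)=\frac{(1+a^2\lambda^2)(1+b^2\lambda^2)}{(d+ab\lambda)^2}\in(0,\infty].$$

Let $\phi(u)=u-1-\log u$ for $u<1$, and $\phi(u)=0$ otherwise. For fixed $\lambda$, the unique best power and the resulting value of $\ell$ are

$$p(\lambda)=\frac{(1-u(\lambda))^+}{1+a^2\lambda^2},\qquad\rho(\lambda)=\phi(u(\lambda))-\lambda^2.$$

The function $u$ is symmetric in $a,b$, and $1/u\le d^2+\min(a,b)^2$. Therefore

$$F(a,b,d)=F(b,a,d),\qquad F(a,b,d)=0\ \text{ if }\ d^2+\min(a,b)^2\le1. \tag{3}$$

If $ab=0$, the best gain is $\lambda=0$. Otherwise, define

$$M(\lambda)=ab-d(a^2+b^2)\lambda-2da^2b^2\lambda^3-a^3b^3\lambda^4,$$

$$N(\lambda)=(d+ab\lambda)(1+a^2\lambda^2)(1+b^2\lambda^2).$$

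Let $\lambda_0$ be the unique positive zero of $M$, and set $\psi=u+\lambda N/M$ on $(0,\lambda_0)$.

**Lemma 1.** *Let $a,b>0$. Then $\psi$ is strictly convex, and the following hold.*

*(i) If $\psi\ge1$ throughout, the only maximizer of $\ell$ is $(0,0)$. Otherwise every maximizer is $(0,0)$ or $(p(\lambda_+),\lambda_+)$, where $\lambda_+$ is the largest solution of $\psi=1$.*

*(ii) Every stationary point of $\ell$ with $p,\lambda>0$ and $\ell\ge0$ is a maximizer.*

*Proof:* Differentiation gives $u'/u=-2M/N$, so

$$\rho'=2(1-u)^+M/N-2\lambda.$$

Thus $\rho'<0$ on $[\lambda_0,\infty)$. On $(0,\lambda_0)$, $\rho'$ has the sign of $1-\psi$. Indeed, $\rho'=2(M/N)(1-\psi)$ where $u<1$, while $\rho'<0$ and $\psi>1$ where $u\ge1$.

A product of nonnegative nondecreasing convex functions is convex. This applies to $\lambda N\cdot(1/M)$ on $(0,\lambda_0)$, because $M$ is positive, decreasing and concave there. It also applies to $T=\sqrt{1+a^2\lambda^2}\sqrt{1+b^2\lambda^2}$. With $v=\sqrt u$, we have $T=(d+ab\lambda)v$ and $v'<0$ on $(0,\lambda_0)$. Hence

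$$(d+ab\lambda)v''=T''-2abv'>0.$$

So $u=v^2$ and $\psi$ are strictly convex. Also, $\psi(0+)=u(0)$ and $\psi(\lambda_0-)=\infty$.

If $\psi\ge1$ throughout, then $\rho$ is strictly decreasing and $p(0)=0$. Otherwise $\{\psi<1\}$ is an interval $(\lambda_-,\lambda_+)$, and $\rho$ increases strictly on it and decreases strictly on either side. If $\lambda_-=0$, then $\lambda=0$ is not a maximizer. If $\lambda_->0$, then $u(0)>1$ and $p(0)=0$. This proves (i).

A stationary point as in (ii) has $p=p(\lambda)$ and $\rho'(\lambda)=0$, so $\psi(\lambda)=1$. If $\psi\ge1$ throughout, or if $\lambda=\lambda_-$, its value is $\rho(\lambda)<\rho(0)=0$. Hence $\lambda=\lambda_+$. Its value is at least $\ell(0,0)$, so it is a maximizer by (i). ∎

### 3.3. Decoupling of the frequency bins

A time-varying relay can move signals between bins. To bound the resulting gain, define for complex $m\times m$ matrices

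$$\mathcal L(\mathbf X,\mathbf H)=\mathcal I(\mathbf X,\mathbf H)-\|\mathbf X\|^2-\|\mathbf{HAX}\|^2-\|\mathbf H\|^2.$$

The weighted mean-square-error representation of mutual information [8] gives $\mathcal L=\max_{\mathbf Y,\mathbf V}\mathcal J$, where $\mathbf V$ is invertible and

$$\begin{aligned}\mathcal J={}&\log\det(\mathbf V^*\mathbf V)+m-\|\mathbf X\|^2-\|\mathbf Y\|^2-\|\mathbf V-\mathbf{YGX}\|^2\\&-\|\mathbf{YBH}\|^2-\|\mathbf{HAX}\|^2-\|\mathbf H\|^2.\end{aligned} \tag{4}$$

To verify this, let $\mathbf K=(\mathbf I+\mathbf X^*\mathbf G^*\mathbf Z^{-1}\mathbf{GX})^{-1}$. The minimum of $\|\mathbf V-\mathbf{YGX}\|^2+\operatorname{tr}(\mathbf{YZY}^*)$ over $\mathbf Y$ is $\operatorname{tr}(\mathbf{VKV}^*)$. The maximum of $\log\det(\mathbf V^*\mathbf V)+m-\operatorname{tr}(\mathbf{VKV}^*)$ over $\mathbf V$ is $-\log\det\mathbf K=\mathcal I$.

Expression (4) is invariant under

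$$(\mathbf A,\mathbf B,\mathbf D;\mathbf X,\mathbf Y,\mathbf H,\mathbf V)\mapsto(\mathbf B^*,\mathbf A^*,\mathbf D^*;\mathbf Y^*,\mathbf X^*,\mathbf H^*,\mathbf V^*). \tag{5}$$

This is a Lagrangian form of amplify-and-forward reciprocity [9].

Eliminating $\mathbf H$ from (4) will produce the kernel

$$c(p,q)=1+\frac{pq}{1+p+q}=\frac{(1+p)(1+q)}{1+p+q}.$$

The next lemma bounds it by a product while preserving order.

**Lemma 2.** *Let $p_1\ge\cdots\ge p_m\ge0$ and $q_1\ge\cdots\ge q_m\ge0$. There are $r_k,s_l>0$ such that $c(p_l,q_k)\le r_ks_l$, with equality for $k=l$, and such that the sequences $q_k/r_k$ and $p_l/s_l$ are nonincreasing.*

*Proof:* Set

$$r_1=1,\qquad\frac{r_{j+1}}{r_j}=\frac{c(p_j,q_{j+1})}{c(p_j,q_j)},\qquad s_j=\frac{c(p_j,q_j)}{r_j}.$$

Since $\partial_p\partial_q\log c=(1+p+q)^{-2}>0$, the ratio $c(p,q_{j+1})/c(p,q_j)$ is nonincreasing in $p$. At $p=p_l$ it is therefore at most $r_{j+1}/r_j$ for $j\ge l$, and at least $r_{j+1}/r_j$ for $j<l$. So $c(p_l,q_k)/r_k$ is largest at $k=l$, where it equals $s_l$.

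The function $q/c(p,q)$ is nondecreasing in $q$. Taking $p=p_j$ gives $q_{j+1}/r_{j+1}\le q_j/r_j$. The claim for $p_j/s_j$ follows in the same way from $s_{j+1}/s_j=c(p_{j+1},q_{j+1})/c(p_j,q_{j+1})$. ∎

**Lemma 3.** *Let $\mathbf A,\mathbf B,\mathbf D$ be diagonal with nonnegative entries $a_k,b_k,d_k$. Suppose that either*

*(A) at least two of these three sequences are constant, or*

*(B) $d_k=\delta_ka_kb_k$ with $\delta_k\ge0$, where $(a_k),(b_k),(\delta_k)$ are similarly ordered.*

*Then, for all complex $\mathbf X$ and $\mathbf H$,*

$$\mathcal L(\mathbf X,\mathbf H)\le\sum_{k=1}^mF(a_k,b_k,d_k). \tag{6}$$

*Proof:* Both sides are continuous in the gains. We may therefore assume $a_k,b_k>0$, by adding $\epsilon$ to all of them and letting $\epsilon\downarrow0$. In doing so we keep $d_k$ fixed under (A), and $\delta_k$ fixed under (B).

*Case 1: condition (B).* Permute the indices so that $a_k,b_k,\delta_k$ are all nonincreasing. We bound $\mathcal J$ for arbitrary $\mathbf X,\mathbf Y,\mathbf H,\mathbf V$.

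For unitary $\mathbf W_1,\mathbf W_2$, replacing $(\mathbf X,\mathbf Y,\mathbf V)$ by $(\mathbf{XW}_2,\mathbf W_1\mathbf Y,\mathbf W_1\mathbf{VW}_2)$ leaves $\mathcal J$ unchanged. By the singular value decomposition we may thus assume

$$\mathbf{AX}=\mathbf U_2\mathbf P^{1/2},\qquad\mathbf{YB}=\mathbf Q^{1/2}\mathbf U_1^*.$$

Here $\mathbf U_1,\mathbf U_2$ are unitary, and $\mathbf P=\operatorname{diag}(p_l)$ and $\mathbf Q=\operatorname{diag}(q_k)$ have nonincreasing entries. Theorem 1(b) gives

$$\|\mathbf X\|^2+\|\mathbf Y\|^2\ge\sum_k\Big(\frac{p_k}{a_k^2}+\frac{q_k}{b_k^2}\Big). \tag{7}$$

Let $h_{kl}$ be the entries of $\mathbf U_1^*\mathbf{HU}_2$, and $e_{kl}$ those of $\mathbf V-\mathbf{YDX}$. The last four squared norms in (4) sum to

$$\sum_{k,l}\Big(|e_{kl}-\sqrt{q_kp_l}\,h_{kl}|^2+(1+p_l+q_k)|h_{kl}|^2\Big)\ge\sum_{k,l}\frac{|e_{kl}|^2}{c(p_l,q_k)}, \tag{8}$$

where the right side is the minimum over the $h_{kl}$.

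Take $\mathbf R=\operatorname{diag}(r_k)$ and $\mathbf S=\operatorname{diag}(s_l)$ from Lemma 2, and write $c_k=c(p_k,q_k)=r_ks_k$. Define $\mathbf V'=\mathbf R^{-1/2}\mathbf{VS}^{-1/2}$ and

$$\mathbf M=\mathbf R^{-1/2}\mathbf{YDXS}^{-1/2}=(\mathbf{QR}^{-1})^{1/2}\,\big[\mathbf U_1^*\operatorname{diag}(\delta_k)\mathbf U_2\big]\,(\mathbf{PS}^{-1})^{1/2}.$$

The right side of (8) is at least $\|\mathbf V'-\mathbf M\|^2$. Moreover,

$$\log\det(\mathbf V^*\mathbf V)=\log\det(\mathbf V'^*\mathbf V')+\sum_k\log c_k.$$

For $x\ge0$, let

$$f(x)=\max_{v>0}\{2\log v-(v-x)^2\}=\max_{z>0}\{2\log(x+z)-z^2\}.$$

This function is continuous. The second form shows that it is nondecreasing and that $f(e^y)$ is convex. By Lemma 2, the two outer factors of $\mathbf M$ have nonincreasing diagonals. Theorem 1(a) and (c) therefore give

$$\log\det(\mathbf V'^*\mathbf V')-\|\mathbf V'-\mathbf M\|^2\le\sum_kf(\sigma_k(\mathbf M))\le\sum_kf\big(\delta_k\sqrt{p_kq_k/c_k}\big).$$

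Together with (7), this yields

$$\mathcal J\le\sum_k\Big[\log c_k+1-\frac{p_k}{a_k^2}-\frac{q_k}{b_k^2}+f\big(\delta_k\sqrt{p_kq_k/c_k}\big)\Big].$$

Now consider (4) for the scalar channel $(a_k,b_k,d_k)$, with $X=\sqrt{p_k}/a_k$ and $Y=\sqrt{q_k}/b_k$. Maximizing over $H$ as in (8), and then over $V=\sqrt{c_k}\,v>0$, gives exactly the $k$-th bracket. That bracket is thus at most $F(a_k,b_k,d_k)$, which proves (6).

This case includes constant $a_k=a$ and $b_k=b$, by taking $\delta_k=d_k/(ab)$.

*Case 2: $b_k=b$ and $d_k=d$ are constant.* As before, assume $\mathbf{AX}=\mathbf U\operatorname{diag}(\sqrt{p_l})$ with $\mathbf U$ unitary. Let $\mathbf u_l$ and $\mathbf x_l$ be the columns of $\mathbf U$ and $\mathbf X$. Put

$$\mathbf h_l=\mathbf{Hu}_l,\qquad\nu_l=\|\mathbf A^{-1}\mathbf u_l\|^2,\qquad\mathbf g_l=d\mathbf x_l+b\sqrt{p_l}\,\mathbf h_l,$$

so that $p_l=\|\mathbf x_l\|^2/\nu_l$. Then $\mathcal I$ is the mutual information $I(\boldsymbol\xi;\mathbf y)$ for

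$$\mathbf y=\sum_l(\mathbf g_l\xi_l+b\mathbf h_l\zeta_l)+\mathbf w,$$

where all $\xi_l$, $\zeta_l$ and entries of $\mathbf w$ are independent standard complex Gaussian variables. By the chain rule and independence,

$$\mathcal I\le\sum_lI\big(\xi_l;\mathbf y\mid(\xi_j,\zeta_j)_{j\ne l}\big)=\sum_l\log\Big(1+\max_{\|\mathbf e\|=1}\frac{|\mathbf e^*\mathbf g_l|^2}{1+b^2|\mathbf e^*\mathbf h_l|^2}\Big).$$

For the maximizing $\mathbf e$ in term $l$, let $\lambda_l=|\mathbf e^*\mathbf h_l|\le\|\mathbf h_l\|$. Then

$$|\mathbf e^*\mathbf g_l|\le\|\mathbf x_l\|\,(d+\nu_l^{-1/2}b\lambda_l).$$

The power terms in $\mathcal L$ sum to $\sum_l[\|\mathbf x_l\|^2+(1+p_l)\|\mathbf h_l\|^2]$. Comparing term $l$ with $\ell(\|\mathbf x_l\|^2,\lambda_l)$ for the gains $(\nu_l^{-1/2},b,d)$, we obtain

$$\mathcal L\le\sum_lF(\nu_l^{-1/2},b,d).$$

The substitution $\lambda=z\sqrt\nu$ gives

$$F(\nu^{-1/2},b,d)=\max_{p,z\ge0}\Big\{\log\Big(1+\frac{p(d+bz)^2}{1+b^2z^2\nu}\Big)-p-(\nu+p)z^2\Big\}.$$

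This is a maximum of convex functions of $\nu$, so it is convex. We have $\nu_l=\sum_k|U_{kl}|^2a_k^{-2}$, and the matrix $(|U_{kl}|^2)$ is doubly stochastic. Jensen's inequality now proves (6).

*Case 3: $a_k$ and $d_k$ are constant.* By (5), exchanging $\mathbf A$ and $\mathbf B$ does not change $\sup\mathcal L$. By (3), it does not change the right side of (6). Hence Case 2 applies. ∎

### 3.4. The capacity for linear relaying

For power prices $\alpha,\beta>0$, define

$$F_{\alpha,\beta}(\omega)=F\Big(\frac{|A(\omega)|}{\sqrt\alpha},\frac{|B(\omega)|}{\sqrt\beta},\frac{|D(\omega)|}{\sqrt\alpha}\Big).$$

Aligning the phase of $ABH$ with that of $D$, and substituting $p=\alpha S$ and $\lambda=\sqrt\beta|H|$, shows that

$$F_{\alpha,\beta}=\max_{S\ge0,\,H\in\mathbb C}\Big\{\log\Big(1+S\frac{|D+ABH|^2}{1+|BH|^2}\Big)-\alpha S-\beta(1+|A|^2S)|H|^2\Big\}. \tag{9}$$

This function is convex in $(\alpha,\beta)$, and Lemma 1 evaluates it through one scalar root. We can now state the main result.

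**Theorem 2.** *For the channel of Section 2, suppose that either*

*(A) at most one of the three links is selective, or*

*(B) $|D|=\delta|A||B|$ for a function $\delta(\omega)\ge0$ such that $|A|,|B|,\delta$ are similarly ordered.*

*Then the capacity with arbitrary, possibly time-varying and noncausal, linear relaying is*

$$C_{lin}=C_{LTI}=C_*:=\frac12\inf_{\alpha,\beta>0}\big\{\alpha P+\beta P_r+\langle F_{\alpha,\beta}\rangle\big\}. \tag{10}$$

*The equality $C_{LTI}=C_*$ holds without (A) or (B).*

*Proof: (Converse)* Averaging (9) gives $C_{LTI}\le C_*$ for every channel.

Now assume (A) or (B), and let $(\mathbf X,\mathbf H)$ satisfy (1). Pad both matrices with zeros to size $m=n+L$, and replace the channel matrices by the corresponding $m\times m$ circulants. The leading $n\times n$ blocks of these circulants are the original Toeplitz matrices. The transmitted energies and the first $n$ destination outputs are therefore unchanged, so $\mathcal I$ does not decrease.

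The discrete Fourier transform diagonalizes the circulants. Their eigenvalues are the responses at $\omega_k=2\pi k/m$. The phases of $D$ can be removed at the destination, and all remaining phases can be absorbed into $\mathbf H$. Next, make the replacement

$$(\mathbf X,\mathbf H,\mathbf A,\mathbf B,\mathbf D)\mapsto(\sqrt\alpha\,\mathbf X,\sqrt\beta\,\mathbf H,\mathbf A/\sqrt\alpha,\mathbf B/\sqrt\beta,\mathbf D/\sqrt\alpha).$$

This preserves $\mathcal I$ and conditions (A) and (B), and multiplies the two energies by $\alpha$ and $\beta$. Lemma 3 gives

$$\mathcal I\le n(\alpha P+\beta P_r)+\sum_{k=1}^mF_{\alpha,\beta}(\omega_k).$$

Divide by $2n$ and let $n\to\infty$. Since $F_{\alpha,\beta}$ is continuous in $\omega$, the Riemann sums converge, and $C_{lin}\le C_*$.

*(Achievability)* First allow in (2) all bounded measurable pairs with $S(-\omega)=S(\omega)\ge0$ and $H(-\omega)=H(\omega)^*$. Let $\mathcal V(x,y)$ be twice the supremum of the rate with powers at most $x$ and $y$. It is nondecreasing, and it is finite by (9).

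By Lyapunov's theorem, the range of a finite-dimensional nonatomic vector measure is convex. Given two pairs and $\theta\in[0,1]$, some subset of $[0,\pi]$ therefore carries the fraction $\theta$ of all six integrals in (2). Using the first pair on this subset and the second on its complement shows that $\mathcal V$ is concave.

Let $(\alpha_0,\beta_0)\ge0$ be a supergradient of $\mathcal V$ at $(P,P_r)$, and take $\alpha>\alpha_0$ and $\beta>\beta_0$. Every pair with rate $R$ and powers $x,y$ satisfies

$$2R-\alpha x-\beta y\le\mathcal V(P,P_r)-\alpha_0P-\beta_0P_r.$$

The maximizers in (9) are uniformly bounded in $\omega$. By uniform continuity, piecewise constant pairs bring the left side arbitrarily close to $\langle F_{\alpha,\beta}\rangle$. Letting $(\alpha,\beta)\downarrow(\alpha_0,\beta_0)$ gives $2C_*\le\mathcal V(P,P_r)$.

Finally, replace a feasible pair by its Fejér means. These are a nonnegative trigonometric polynomial and a real finite-length filter, and they converge boundedly almost everywhere. All three quantities in (2) converge, and scaling by factors tending to one restores the power limits. Hence $C_{LTI}=\mathcal V(P,P_r)/2\ge C_*$. ∎

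**Remark 1.**

(i) Condition (B) covers, for example, a common filter on the two links leaving the source, or on the two links entering the destination, when the third link is flat and nonzero.

(ii) The proof of $C_{LTI}=C_*$ is the standard duality argument of spectrum management [10], and duality was applied to relay filters in [5]. The new content of Theorem 2 is the converse for all linear relays.

(iii) Under (A) or (B), $C_*$ also bounds the rate of every causal or strictly causal linear relay. We do not claim that such relays attain it in general.

For the flat channel, Carathéodory's theorem alone would leave three modes. Lemma 1 gives the exact structure. We take $a,b>0$, since signs can be absorbed by the relay and the relay is useless when $ab=0$.

**Corollary 1.** *Let $A=a>0$, $B=b>0$ and $D=1$. Define*

$$g(t)=\frac{(1+at)^2}{1+t^2},\qquad t_\tau=\min\Big\{a,\ b\sqrt{\frac{P_r}{a^2P+\tau}}\Big\}.$$

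*Then*

$$C_{lin}=C_{LTI}=\max_{0<\tau\le1}\ \tau\,\mathcal C\Big(\frac P\tau\,g(t_\tau)\Big). \tag{11}$$

*With $t=t_1$ and $\eta=Pg(t)$, full-band IAF ($\tau=1$) is optimal if and only if*

$$\Big(1+\frac1\eta\Big)\log(1+\eta)\ \ge\ 1+\frac{t(a-t)}{(1+at)(1+t^2)(1+a^2P)}. \tag{12}$$

*Proof: (Achievability)* Take $S=P/\tau$ and $H=t_\tau/b$ on $|\omega|\le\pi\tau$, and set both to zero elsewhere. This pair is feasible and has the rate in (11). Its Fejér means approach that rate with stable filters.

*(Converse)* The function $g$ increases on $[0,a]$ and decreases afterwards. For $\alpha>0$ and $\beta\ge0$, put

$$\Lambda(s,t)=\log(1+sg(t))-\alpha s-\beta(1+a^2s)t^2/b^2,$$

$$\Gamma(\alpha,\beta)=\alpha P+\beta P_r+\max_{s\ge0,\ 0\le t\le a}\Lambda(s,t).$$

The function $\Gamma$ is continuous and tends to infinity as $\alpha\to0$ or $\alpha+\beta\to\infty$. It therefore attains its minimum, which is $2C_*$ by (9) and (10).

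Near a minimizer, $\Gamma$ is a maximum of affine functions over a compact set, since every maximizing $s$ is at most $1/\alpha$. The subdifferential of such a maximum is the convex hull of the active gradients. Optimality thus gives a finite mixture of maximizers of $\Lambda$ whose mean powers satisfy

$$\bar P=P,\qquad\bar P_r\le P_r,\qquad\beta(P_r-\bar P_r)=0.$$

Consequently, the mean of $\log(1+sg(t))$ under this mixture equals $\Gamma=2C_*$.

Only one maximizer has $s>0$. For $\beta>0$ this follows from Lemma 1(i). For $\beta=0$, such a maximizer must have $t=a$ and $s=1/\alpha-1/(1+a^2)$. Let $\tau$ be its weight in the mixture. The power relations give $s=P/\tau$ and $t\le t_\tau$. Hence $C_*\le\tau\,\mathcal C(Pg(t_\tau)/\tau)$, which proves (11).

*(Optimality of IAF)* If $t_1=a$, then $t_\tau=a$ for all $\tau$, and the objective in (11) increases with $\tau$. In this case (12) also holds, since $(1+\eta)\log(1+\eta)\ge\eta$.

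Suppose that $t=t_1<a$. Twice the IAF rate with powers exactly $x$ and $y$ is

$$R(x,y)=\log\Big(1+x\,g\Big(b\sqrt{\tfrac{y}{1+a^2x}}\Big)\Big)=\log\Big(1+\frac{x(\sqrt{1+a^2x}+ab\sqrt y)^2}{1+a^2x+b^2y}\Big).$$

Let $(\alpha,\beta)=\nabla R(P,P_r)$. The second form shows that $\alpha>0$, and $t<a$ gives $\beta>0$. Near $\tau=1$, twice the objective in (11) is $\tau R(P/\tau,P_r/\tau)$. Its derivative at $\tau=1$ is

$$R(P,P_r)-\alpha P-\beta P_r=\log(1+\eta)-\frac{\eta}{1+\eta}\Big[1+\frac{t(a-t)}{(1+at)(1+t^2)(1+a^2P)}\Big].$$

If (12) fails, this derivative is negative, so some $\tau<1$ is strictly better. If (12) holds, then $(P,t)$ is a stationary point of $\Lambda$ with nonnegative value. It is a maximizer by Lemma 1(ii), so $2C_*\le\Gamma(\alpha,\beta)=R(P,P_r)$. ∎

The scheme in (11) is bursty amplify-and-forward, an idea that goes back to [1]. Its low-pass form is one of the solution types examined in [3, Sec. IV-B]. Corollary 1 shows that it is optimal among all linear schemes. Thus one of the seven relay gains in [4] suffices, and the subband in which only the source transmits can be dropped. The silent subband cannot be dropped. For $P_r=\gamma P$ and $P\to0$, the left side of (12) is $1+O(P)$, while the right side is $1+ab\sqrt{\gamma P}+O(P)$.

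We close this section by showing that "at most one" in condition (A) is best possible.

**Proposition 1.** *For each pair of links, there is a channel in which only those two links are selective, and there are powers $P,P_r>0$, such that $C_{lin}>C_{LTI}$.*

*Proof:* The relay will shift frequencies, as in subcarrier pairing [11]. Let $K_\pm(\omega)=((1\pm e^{-\iota\omega})/2)^{16}$. For even $n$, let $\mathbf e_\pm$ be the orthonormal vectors with entries $(\pm1)^i/\sqrt n$. Take $\mathbf X$ with a single nonzero column $\mathbf x$, and choose the channel and the scheme as follows.

| $(A,B,D)$ | $\mathbf x$ | $\mathbf H$ | Limit of $\mathcal I$ | Limit of total energy |
|---|---|---|---|---|
| $(100K_+,\ 100K_-,\ 0.9)$ | $0.1\mathbf e_+$ | $0.01\,\mathbf e_-\mathbf e_+^*$ | $>\log51$ | $<0.03$ |
| $(100K_+,\ 0.9,\ 0.9K_-)$ | $0.1\mathbf e_++0.3\mathbf e_-$ | $0.03\,\mathbf e_-\mathbf e_+^*$ | $>\log1.29$ | $<0.20$ |
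| $(0.9,\ 100K_+,\ 0.9K_-)$ | $0.5\mathbf e_-$ | $0.05\,\mathbf e_+\mathbf e_-^*$ | $>\log1.39$ | $<0.26$ |

The limits are for $n\to\infty$. They follow because each channel matrix multiplies $\mathbf e_+$ and $\mathbf e_-$ by its response at $0$ and $\pi$, respectively, up to an error of norm $O(n^{-1/2})$.

Since $\log1.29>0.25$ and $\log1.39>0.32$, in every row $\mathcal I$ exceeds the total energy for some large $n$. Repeat this block with $L=16$ silent symbols between repetitions, and let $P,P_r$ be the resulting average powers. Then $2C_{lin}>P+P_r$.

On the other hand, $\min(|K_+|,|K_-|)\le1/256$ at every frequency. In each row, therefore, one of $|D|$ and $\min(|A|,|B|)$ is at most $0.4$ and the other is at most $0.9$. By (3), $F_{1,1}\equiv0$. Since $C_{LTI}=C_*$, we get $2C_{LTI}\le P+P_r$. ∎

## 4. Numerical Results

We evaluate (12) for the two channels plotted in [4], with $P_r=P$. No numerical optimization is needed.

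| $(a,b)$ | $P$ | Left side | Right side | IAF optimal among linear relays |
|---|---|---|---|---|
| $(1,2)$ | $0.1$ | $1.089$ | $1.100$ | No |
| $(1,2)$ | $0.2$ | $1.176$ | $1.041$ | Yes |
| $(2,1)$ | $0.1$ | $1.103$ | $1.201$ | No |
| $(2,1)$ | $0.2$ | $1.216$ | $1.167$ | Yes |

Sung and Kim observed that filtering gains little over IAF in these channels. At $P=0.2$ the gain is exactly zero, even with time-varying relays. At lower power the relative gain can be substantial. For $(a,b)=(2,1)$ and $P=0.01$, IAF gives $0.00704$ nats per symbol. The choice $\tau=0.05$ in (11) gives $0.01014$, about 44% more.

## 5. Conclusion

We have determined the noncausal linear relaying capacity of the Gaussian relay channel with finite-length ISI when at most one link is selective or the ordering condition (B) holds. LTI filters approach this capacity, whereas they can fall short with any two selective links. In the flat channel, one active subband suffices. We have not settled whether LTI relaying is optimal whenever $|A|$, $|B|$ and $|D|$ themselves are similarly ordered.
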